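# Minimum Bisection with and without a Detection Threshold on Scale-Free Networks of Large Mean Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the minimum bisection of a random graph with two planted communities is correlated with those communities. The expected degrees follow a power law with exponent $\tau>2$, and the bisection is approximately balanced in both size and total degree. The mean degree $d$ tends to infinity after the number of nodes, and the difference between intra- and inter-cluster connectivity is measured in units of $\sqrt d$. The replica-symmetric cavity method predicts a positive detection threshold exactly for $\tau>5/2$, while the Kesten–Stigum threshold is positive only for $\tau>3$. We prove that neither value is the boundary for the minimum bisection. Its threshold vanishes for $\tau\le 13/5$ and is positive for $\tau>11/4$.

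---

A basic way to find two communities in a network is to split it into halves joined by as few links as possible. This amounts to finding the ground state of a constrained Ising ferromagnet. Reichardt and Leone [1] argued that on sparse graphs the ground state ignores the communities until their separation exceeds a threshold. Allahverdyan, Ver Steeg and Galstyan [2] found that prior knowledge of a few labels removes this threshold. They also reported a threshold for power-law networks without prior information, and suggested that the degree distribution affects the picture only quantitatively.

Both works use the replica-symmetric cavity method, in which a node of degree $k$ has susceptibility of order $k^{-1/2}$. The predicted threshold is therefore positive exactly when the degrees have a finite moment of order $3/2$, that is, for $\tau>5/2$. The same exponent is known from majority dynamics [3]. Optimal inference suggests another boundary, because the Kesten–Stigum threshold of the degree-corrected block model involves the second moment [4], which diverges for $\tau\le3$. Extremal cuts at large degree have been rigorously related to spin glasses [5], but we know of no theorem that decides between these two boundaries.

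Here we show that both fail, in the limit of large mean degree. For $5/2<\tau\le13/5$ the cavity method predicts a threshold that does not exist, so the picture of [2] cannot be extended to all the power laws that its equations allow. For $11/4<\tau\le3$ the ground state has a threshold although the degrees have infinite variance.

The proof uses the multi-species Parisi formula [6] and the absence of gaps in the Parisi measure. For the Sherrington–Kirkpatrick model, gaps were excluded by Lopatto [7], and at zero temperature in [8, 9]. Lemmas 1 and 2 follow the approach of [7, 8], through shape inequalities for the Parisi solution and a moment inequality. We prove them in full because we need a form that survives averaging over degrees. The main new steps are the two hub estimates at the end.

***Model.*** Each of $N$ nodes has a weight $w_i$ and a label $\sigma_i=\pm1$, all independent. The labels are uniform, and the weights are distributed as a variable $W>0$ with $\mathbb EW=1$. Nodes are linked independently with probability
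$$
p_{ij}=\min\Big\{1,\ \frac{w_iw_j}{N}\big(d+\lambda\sqrt d\,\sigma_i\sigma_j\big)\Big\},\qquad \lambda>0. \tag{1}
$$
In the notation of [2], $d=\alpha+\gamma$ and $\lambda=(\alpha-\gamma)/\sqrt{\alpha+\gamma}$. We say that $W$ has exponent $\tau$ if $x^{\tau-1}\mathbb P(W>x)$ lies between two positive constants for all large $x$.

Let $A$ be the adjacency matrix and $d_i$ the degrees. A *ground state* minimizes $H(s)=-\sum_{i<j}A_{ij}s_is_j$ over $s\in\{\pm1\}^N$ subject to
$$
\Big|\sum_i s_i\Big|\le Nd^{-1/3},\qquad \Big|\sum_i d_is_i\Big|\le Nd^{2/3}. \tag{2}
$$
Thus size and total degree are both balanced to relative accuracy $d^{-1/3}$. The symmetric cavity solution of [2] has both kinds of balance. The magnetization is $m(s)=N^{-1}\sum_i\sigma_is_i$. "With high probability" refers to $N\to\infty$ at fixed $d$.

**Theorem.** *For every law of $W$ there is $\lambda_c\in[0,\infty)$ with the following properties.*

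- *If $\lambda>\lambda_c$, there is $c>0$ such that, for all large $d$, with high probability every ground state has $|m|\ge c$.*
- *If $\lambda<\lambda_c$ and $\varepsilon>0$, then for all large $d$, with high probability every ground state has $|m|\le\varepsilon$.*

*Moreover:*

*(i) If $W$ has exponent $2<\tau\le13/5$, then $\lambda_c=0$.*

*(ii) For each $p\in(7/4,2)$ there is $c_p>0$, depending only on $p$, such that $\lambda_c\ge c_p(\mathbb EW^p)^{-1/(2p-2)}$. In particular, $\lambda_c>0$ if $W$ has exponent $\tau>11/4$.*

***The Parisi equation.*** An order parameter is a nondecreasing, right-continuous function $\zeta:[0,1)\to[0,\infty)$. For a weight $w$ and bounded $\zeta$, let $\Psi=\Psi^w_\zeta$ solve
$$
\Psi_q+\frac w2\big[\Psi_{xx}-\zeta(q)(1-\Psi_x^2)\big]=0,\qquad \Psi(1,x)=|x|. \tag{3}
$$
This is the usual Parisi solution minus $\frac w2\int_q^1\zeta$. Comparison with $\pm x$ and with the solution for $\zeta=0$ gives
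$$
|x|\le\Psi(q,x)\le|x|+\sqrt{w(1-q)}.
$$
Changing $\zeta$ on $[1-\varepsilon,1)$ therefore changes $\Psi$ by at most $\sqrt{w\varepsilon}$. This defines $\Psi$ for unbounded $\zeta$, jointly continuously in $w$, $x$ and $\zeta$. Convergence of order parameters always means convergence almost everywhere.

Write $u=\Psi_x$, $\chi=u_x$, $\psi=u_{xx}$ and $\chi_w=\chi(0,0)$. We use the following standard facts; see [10] and [8, Lemmas 3.1 and 3.3].

- The function $u$ is odd and nondecreasing in $x$, with limits $\pm1$.
- For $q_*<1$, its $x$-derivatives are bounded and jointly continuous on $[0,q_*]\times\mathbb R$.
- They converge there locally uniformly, with uniform bounds, when the order parameters converge and the convex 1-Lipschitz terminal data converge uniformly.

For nonintegrable $\zeta$, apply these facts with a terminal time in $(q_*,1)$.

Let $dX_q=w\zeta(q)u(q,X_q)\,dq+\sqrt w\,dB_q$ with $X_0=0$, and put $M_w(q)=\mathbb E\,u(q,X_q)^2$. Itô's formula gives
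$$
M_w'=w\,\mathbb E\chi^2,\qquad M_w''=w^2\,\mathbb E(\psi^2-2\zeta\chi^3)\quad\text{a.e.} \tag{4}
$$
On an interval where $\zeta$ is constant it also gives
$$
M_w'''=w^3\,\mathbb E(\psi_x^2-12\zeta\chi\psi^2+6\zeta^2\chi^4). \tag{5}
$$

Since $u_q+\frac w2u_{xx}+w\zeta uu_x=0$ and $u(q,0)=0$, the maximum principle shows that on $x\ge0$ the function $u$ increases with $\zeta$ and with its terminal datum. This yields three bounds:
$$
\chi_w\ge\sqrt{2/(\pi w)}, \tag{6}
$$
$$
\chi_w\ge c\,\zeta(q)\quad\text{if } wq\,\zeta(q)^2\le1, \tag{7}
$$
$$
\chi(q,0)\le\zeta(t)+\sqrt{2/(\pi w(t-q))}\quad\text{for } q<t<1. \tag{8}
$$
For (6), compare with $\zeta=0$. For (7), put $\zeta_0=\zeta(q)$ and compare with $\zeta_0\mathbf 1_{[q,1)}$, for which $\tanh(\zeta_0x)$ is stationary on $[q,1)$. This gives $\chi_w\ge\zeta_0\,\mathbb E\,\mathrm{sech}^2(\zeta_0B_{wq})$.

For (8), put $\zeta_0=\zeta(t)$ and compare with the solution $\zeta_0^{-1}\log\mathbb Ee^{\zeta_0|x+B_{w(t-q)}|}$, read as a limit if $\zeta_0=0$. Its second derivative at zero is $\zeta_0+\sqrt{2/(\pi w(t-q))}\big/\mathbb Ee^{\zeta_0|B_{w(t-q)}|}$.

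***A node of fixed weight*** obeys further inequalities, whatever the order parameter. Call the data *regular* if $\zeta$ has finitely many steps and the terminal condition is replaced by $\beta^{-1}\log2\cosh\beta x$, with $\beta\ge\max\zeta$. Let $\varrho$ be the density of $X_q$, and define
$$
z=-\frac{\psi}{2\chi},\qquad \theta=\frac{\zeta u}{z},\qquad k=\frac{z\chi}{u},\qquad e=z_x-k,\qquad \nu=\zeta u-\frac{\varrho_x}{\varrho}.
$$

**Lemma 1.** *For regular data and $x,q>0$,*
$$
z>0,\qquad 0\le\theta\le1,\qquad 0\le e\le(1-\theta)z^2,\qquad \nu\ge0,\qquad z\nu_x\le\nu(k+z^2).
$$

*Proof.* Rescale time so that $w=1$. We first check that $|\partial_x^j\chi|\le C_j\chi$ for all $j$. This holds at the terminal time. By induction on $j$, the source term in the equation for $\partial_x^j\chi$ is bounded by $C|\partial_x^j\chi|+C\chi$. Comparison with a multiple of $e^{-C'q}\chi$ proves the bound. Hence $z$ and its $x$-derivatives are bounded, which justifies the maximum principles below.

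Put $\varphi=\zeta\chi$ and $D=z_x-\varphi$, and let
$$
Q_1=D_x+2zD,\qquad Q_2=zD-D_x,\qquad \mathcal L=-\partial_q-\tfrac12\partial_x^2+(2z-\zeta u)\partial_x.
$$
Where $\zeta$ is constant, differentiating (3) and using $\varphi_x=-2z\varphi$ gives
$$
\begin{aligned}
\mathcal Lz&=2z\varphi,\\
\mathcal LD&=-(\varphi+2D)D,\\
\mathcal LQ_1&=-(4\varphi+8D)Q_1+12(\varphi+D)zD,\\
\mathcal LQ_2&=-(\varphi+5D)Q_2+3zD^2.
\end{aligned}
$$
Run time backward, starting from the value $\zeta=\beta$, at which $D=0$. When $\zeta$ drops by $\delta$, the triple $(D,Q_1,Q_2)$ increases by $(\delta\chi,0,3\delta z\chi)$. The strong maximum principle gives $D\ge0$ and $z_x=\varphi+D>0$, so $z>0$ for $x>0$. The functions $Q_1,Q_2$ vanish at $x=0$, and the maximum principle on the half-line gives $Q_1,Q_2\ge0$.

Let $y=z-\zeta u=\int_0^xD\ge0$. Then $0\le\theta\le1$. From $ue=uD-y\chi$ we obtain
$$
(ue)_x=uQ_1-2z\,ue,\qquad (\chi+zu)_x=ue,\qquad \big(u(zy-e)\big)_x=uQ_2+y\,ue.
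$$
The first identity gives $e\ge0$, and the third then gives $e\le zy=(1-\theta)z^2$. The second, with concavity of $u$, gives $u/x\le\chi(q,0)\le\chi+zu$. Thus
$$
z/x\le k+z^2. \tag{9}
$$

By Girsanov's formula, $\varrho e^{-\zeta\Psi}$ is, up to a factor independent of $x$,
$$
e^{-x^2/2q}\;\mathbb E\Big[\exp\Big(-\int_{[0,q]}\Psi(t,B_t)\,d\zeta(t)\Big)\,\Big|\,B_q=x\Big].
$$
So $\nu=x/q$ before the first jump at positive time, and $\nu-x/q$ is always bounded, with bounded $x$-derivatives. A jump of size $\delta$ adds $\delta u$ to $\nu$. Between jumps $\nu_q=\frac12\nu_{xx}-\nu\nu_x$, and hence
$$
(\partial_q-\tfrac12\partial_x^2+\nu\partial_x)\,\nu_{xx}=-3\nu_x\nu_{xx}.
$$
Both operations preserve $\nu_{xx}\le0$ on $x\ge0$. Since $\nu(q,0)=0$ and $\nu\to\infty$ as $x\to\infty$, we get $\nu\ge0$ and $\nu_x\le\nu/x$. Now use (9). ∎

**Lemma 2.** *For every $\zeta$ and $w$, the solution of (3) has the following properties.*

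*(a) $\chi(q,x)^2\le\chi(q,0)^2\,(1-u(q,x)^2)$, and $\chi(q,0)^3\le-\psi_x(q,0)\le2\chi(q,0)^3$.*

*(b) With $r_w=w\chi_w^2$, we have $M_w(q)\le1-\sqrt{(1-2r_wq)_+}$.*

*(c) $M_w'''>0$ on every open interval where $\zeta$ is constant.*

*Proof.* We work with regular data and then pass to the limit.

(a) By Lemma 1, for $x>0$,
$$
(u\chi/z)_x=-u\chi\,(2+e/z^2)\ge-3u\chi.
$$
Integrating from $x$ to infinity gives $u\chi/z\le\frac32(1-u^2)$. The logarithmic derivative of $\chi^2/(1-u^2)$ is $-4z+2u\chi/(1-u^2)$, which is therefore negative. This proves the first inequality. Expanding it at $x=0$ gives $-\psi_x(q,0)\ge\chi(q,0)^3$.

Next, $(z/u)_x=e/u\ge0$, so $z\ge u\,z_x(q,0)/\chi(q,0)$. Hence
$$
\chi(q,0)=\int_0^\infty2z\chi\,dx\ge z_x(q,0)/\chi(q,0).
$$
Since $-\psi_x=2z_x\chi$ at $x=0$, this is the remaining inequality.

(b) At $x=0$ we have $\chi_q=-\frac w2\psi_x-w\zeta\chi^2\le w\chi^3$. Thus $w\chi(q,0)^2\le r_w/(1-2r_wq)$ while $2r_wq<1$. By (4) and (a),
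$$
M_w'\le w\chi(q,0)^2\,(1-M_w). \tag{10}
$$
Integration from $M_w(0)=0$ proves (b).

(c) Take $w=1$. Write $Z=z^2$, $Y=z\nu$, $v=z_x=k+e$ and $\langle F\rangle=\int F\chi^2\varrho\,dx$. Equation (5) becomes
$$
M_w'''=\langle I\rangle,\qquad I=(4Z-2v)^2-48\theta Zk+6\theta^2k^2.
$$
The logarithmic derivative of $\chi^2\varrho$ is $-(4-\theta)z-\nu$. Setting $\mathcal DT=T_x-(4-\theta)zT$, we therefore have $\langle\mathcal DT-\nu T\rangle=0$ for the smooth odd functions
$$
T_1=gz^3-3\ell zk,\qquad T_2=\ell z^2\nu,\qquad\text{where }\ g=2+\tfrac{10}3\theta,\quad \ell=\tfrac43+2\theta^2.
$$
There are no boundary terms, because $\varrho$ has Gaussian tails. Direct differentiation gives
$$
\begin{aligned}
\mathcal D(z^3)&=3Zv-(4-\theta)Z^2,&\qquad \mathcal D(\theta z^3)&=\theta\,[2Zv+Zk-(4-\theta)Z^2],\\
\mathcal D(zk)&=2vk-k^2-(6-\theta)Zk,&\qquad \mathcal D(\theta^2zk)&=\theta^2\,[k^2-(6-\theta)Zk].
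\end{aligned}
$$
Adding these with the coefficients in $T_1$,
$$
I+\mathcal DT_1=4e^2-\big(10-\tfrac{20}3\theta\big)Ze+(1-\theta)\big(8-\tfrac{10}3\theta\big)Z^2+(14-42\theta+36\theta^2-6\theta^3)\,Zk.
$$
The cubic in $\theta$ is convex on $[0,1]$. At $\theta=0.7$ it has value $0.182$ and slope $-0.42$, so it exceeds $1/20$ on $[0,1]$. The sum of the other terms decreases in $e$ on $[0,(1-\theta)Z]$, and at the right endpoint it equals $(1-\theta)(2-\frac23\theta)Z^2$. Hence
$$
I+\mathcal DT_1\ge\tfrac43(1-\theta)Z^2+\tfrac1{20}Zk. \tag{11}
$$
We also have $-\nu T_1=Y(3\ell k-gZ)$. By the last inequality of Lemma 1,
$$
\begin{aligned}
\mathcal DT_2-\nu T_2&=\ell Z\nu_x+Y\big[2\ell k+\tfrac83e-\ell(4-\theta)Z-\ell Y\big]\\
&\le Y\big[3\ell k+\tfrac83e-\ell(3-\theta)Z-\ell Y\big].
\end{aligned}
$$
Combining these with (11) and $e\le(1-\theta)Z$ gives
$$
M_w'''\ge\Big\langle\tfrac43(1-\theta)Z^2-\tfrac83(1-\theta)ZY+\ell Y^2+[\ell(3-\theta)-g]\,ZY+\tfrac1{20}Zk\Big\rangle.
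$$
The first three terms sum to at least $\frac43(1-\theta)(Z-Y)^2$. The coefficient in square brackets is
$$
\tfrac13(6-14\theta+18\theta^2-6\theta^3)\ge\tfrac13(6-14\theta+12\theta^2)>0.
$$
Since $k\ge\zeta\chi$, we conclude that $M_w'''\ge\frac{\zeta}{80}\,\mathbb E\chi\psi^2$.

This inequality passes to the limit along regular data that agree with $\zeta$ on the interval. If $\zeta>0$ there, its right side is positive, because $X_q$ has a positive density and $\chi$ is not constant. If $\zeta=0$, equation (5) gives $M_w'''=\mathbb E\psi_x^2>0$ directly. ∎

***The detection threshold*** is an inverse susceptibility, as in the mean-field theory of ferromagnetic order in spin glasses [11]. We derive this by the Gaussian comparison of [5]. With independent standard Gaussians $g_{ij}$, set
$$
G(s)=N^{-3/2}\sum_{i<j}g_{ij}\sqrt{w_iw_j}\,s_is_j,\qquad \mu(s)=\frac1N\sum_iw_i\sigma_is_i,
$$
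and define
$$
\mathcal P(\zeta;h,\eta)=\mathbb E\,\Psi^W_\zeta(0,hW+\eta)+\frac12\int_0^1(1-q)\zeta(q)\,dq.
$$
The sets $\{\int(1-q)\zeta\le C\}$ are compact by Helly's theorem, and $\mathcal P$ is lower semicontinuous. So $\mathcal P$ attains its minimum $F(h,\eta)$. We claim that, in probability and locally uniformly in $(h,\eta)$,
$$
\max_s\,[G+h\mu+\eta m]\to F(h,\eta). \tag{12}
$$

The substitution $s_i\to\sigma_is_i$ removes the labels. Suppose first that $W$ takes finitely many values. We apply Theorem 1 of [6] to the variance matrix $\beta^2ww'/2$, with species-dependent fields included as indicated after Eq. (9) there. It says that
$$
(N\beta)^{-1}\,\mathbb E\log\sum_se^{N\beta(G+h\mu+\eta m)}
$$
converges to the infimum of $\mathcal P$ over step functions $\zeta\le\beta$, with terminal condition $\beta^{-1}\log2\cosh\beta x$. The free energy is within $\beta^{-1}\log2$ of the maximum, and this terminal condition is within $\beta^{-1}\log2$ of $|x|$. Letting $\beta\to\infty$ and using Gaussian concentration gives (12).

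In general, approximate $W$ in $L^1$ by finitely valued $W'$ of mean one. A Gaussian union bound shows that the left side of (12) changes by $O((\mathbb E|W-W'|)^{1/2})$. The right side converges by compactness and the joint continuity of $\Psi$. Local uniformity follows from the Lipschitz dependence on $(h,\eta)$.

Write $F(h)=F(h,0)$, and choose a minimizer $\zeta_h$ of $\mathcal P(\cdot\,;h,0)$. Along some sequence $h_n\downarrow0$, these converge to a minimizer $\zeta$ of $\mathcal P(\cdot\,;0,0)$. From now on $\chi_w$, $r_w$ and $M_w$ refer to this $\zeta$.

**Lemma 3.** *The first part of the Theorem holds with*
$$
\lambda_c=1/S,\qquad S=\mathbb E[W^2\chi_W]\in(0,\infty].
$$

*Proof.* By Lemma 2(a), $\Psi^w_{xx}(0,x)\le\chi_w$. Using $\zeta$ as a trial function therefore gives $F(h)-F(0)\le Sh^2/2$. Conversely,
$$
F(h_n)-F(0)\ge\mathbb E\big[\Psi^W_{\zeta_{h_n}}(0,h_nW)-\Psi^W_{\zeta_{h_n}}(0,0)\big],
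$$
so Fatou's lemma gives $\liminf h_n^{-2}(F(h_n)-F(0))\ge S/2$. Thus $h=0$ is the unique maximizer of $F(h)-h^2/2\lambda$ if $\lambda S<1$, and it is not a maximizer if $\lambda S>1$.

Consider
$$
L(s)=G+\tfrac\lambda2\mu^2=\max_h\,[G+h\mu-h^2/2\lambda].
$$
By (12), its maximum tends to $L_*=\max_h[F(h)-h^2/2\lambda]$. If $L(s)\ge L_*-\delta$ and $h=\lambda\mu(s)$, then (12) also gives
$$
F(h,\eta)-h^2/2\lambda\ge L_*+\eta\,m(s)-\delta-o(1),\qquad|\eta|\le1.
$$
Let $N\to\infty$ and then $\delta\to0$. The pair $(h,m(s))$ approaches the compact set on which $h$ maximizes $F(h)-h^2/2\lambda$ and $m$ is a subgradient of $F(h,\cdot)$ at $0$.

The differentiable function $\mathcal P(\zeta_h;h,\cdot)$ touches $F(h,\cdot)$ from above at $0$. So on this set $m=\mathbb E\,u^W_{\zeta_h}(0,hW)$, which vanishes exactly when $h=0$. Let $\mathcal B=\{|m|>\varepsilon\}$ if $\lambda S<1$, and $\mathcal B=\{|m|<c\}$ with small $c$ if $\lambda S>1$. We have shown that for some $\delta>0$, with high probability,
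$$
\max_{\mathcal B}L\le L_*-\delta. \tag{13}
$$

It remains to return to the graph. Put $\xi(s)=N^{-1}\sum_iw_is_i$. Uniformly in $s$,
$$
\frac{\mathbb E[-H(s)\mid w,\sigma]}{N\sqrt d}=\frac{\sqrt d}2\,\xi^2+\frac\lambda2\mu^2+o(1).
$$
Let $v_{ij}=w_iw_j/N$. Since $\mathbb EW<\infty$, the pairs with $v_{ij}>d^{-2}$ have $\sum v_{ij}=o(N)$. They can be deleted from both models at negligible cost.

For the other pairs, $(A_{ij}-p_{ij})/\sqrt d$ has variance $v_{ij}(1+O(d^{-1/2}))$. Both it and $g_{ij}\sqrt{v_{ij}}$ have third absolute moment $O(v_{ij}d^{-1/2})$. Replace these variables one at a time in the free energy at inverse temperature $\beta\ge1$. By Taylor's formula, the expected maximum per node changes by $O(\beta^{-1}+\beta^2d^{-1/2})$. The Efron–Stein inequality gives concentration. Taking $\beta=d^{1/6}$, we obtain with high probability
$$
\Big|\max_{\mathcal S}\frac{-H}{N\sqrt d}-\max_{\mathcal S}L\Big|\le C_\lambda d^{-1/6} \tag{14}
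$$
for any given nonempty set $\mathcal S\subset\mathcal A_+=\{|\xi|\le2d^{-1/3}\}$ determined by $(w,\sigma)$.

Cauchy–Schwarz and the same concentration inequality give $\sum_i|d_i-dw_i|\le2N\sqrt d$ with high probability. For large $d$, the set (2) therefore lies in $\mathcal A_+$ and contains
$$
\mathcal A_-=\Big\{|\xi|\le\tfrac12d^{-1/3},\ \ \Big|N^{-1}\sum_is_i\Big|\le\tfrac12d^{-1/3}\Big\}.
$$
A maximizer of $L$ can be written as $s_i=\sigma_it_i$ with $(t,w)$ independent of $\sigma$. Since $N^{-2}\sum_iw_i^2\to0$, it belongs to $\mathcal A_-$ with high probability. Apply (14) to $\mathcal A_-$ and to $\mathcal A_+\cap\mathcal B$. By (13), for large $d$ no ground state lies in $\mathcal B$. ∎

***Self-consistency*** couples the nodes of different weights.

**Lemma 4.** *The measure $d\zeta$ has support $[0,1)$, and*
$$
\mathbb E[W M_W(q)]=q\qquad(0\le q<1). \tag{15}
$$

*Proof.* Let $\Gamma(q)$ be the left side of (15), and put $J(q)=\int_q^1(\Gamma(t)-t)\,dt$. By the usual variation formula [10], applied to each weight, the derivative of $\mathcal P$ in a bounded admissible direction $\dot\zeta$ is $\frac12\int\dot\zeta(q)(\Gamma(q)-q)\,dq$.

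The directions $\mathbf 1_{[t,1)}$ give $J\ge0$. The directions $-\zeta(\min\{\cdot,t\})$ then give $J=0$ on the support $\Sigma$ of $d\zeta$, where $\zeta(0-)=0$. Hence $\Gamma(q)=q$ on $\Sigma$; at $q=0$ this follows from $\Gamma(0)=0$. We exclude the three ways in which $\Sigma$ could be smaller than $[0,1)$.

Suppose that $\zeta$ is bounded. Then (8) with $t\uparrow1$, together with (10), gives $1-M_w(q)\ge c_w(1-q)^{2/\pi}$ with $c_w>0$. So $\Gamma(q)<q$ near $1$, contradicting $J\ge0$. Thus $\sup\Sigma=1$.

Suppose that $q_0=\min\Sigma>0$. By (4), $\Gamma$ is strictly convex on $[0,q_0]$, and it equals $q$ at both ends. Then $J(0)<J(q_0)=0$, a contradiction.

Finally, suppose that $(q_1,q_2)$ is a gap with both ends in $\Sigma$. For a function $f$, let $\mathcal Rf$ be its value at the midpoint minus that of its cubic Hermite interpolant at $q_1,q_2$. This linear functional is positive when $f''''>0$. By Lemma 2(c) it is positive on a primitive of each $M_w$, and averaging gives $\mathcal R(-J)>0$. But $J$ and $J'$ vanish at both ends. So $J$ is negative at the midpoint, again a contradiction. ∎

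***Heavy tails remove the threshold.*** We prove part (i). The idea is that finite susceptibility would force $\zeta$ to be very small near zero, and then the left side of (15) would bend upward.

For $\tau\le5/2$, inequality (6) already gives $S=\infty$. Otherwise put
$$
\kappa=3-\tau\in[\tfrac25,\tfrac12),\qquad a=\frac{\kappa}{1-2\kappa}\ge2,
$$
and suppose that $S<\infty$.

Let $V=1/(q\zeta(q)^2)$, which tends to infinity as $q\to0$. For a small fixed $\varepsilon$ and large $V$, we have $\mathbb P(\varepsilon V<W\le V)\ge cV^{1-\tau}$. By (7),
$$
c\,\zeta(q)V^{\kappa}\le\mathbb E[W^2\chi_W;\,W>\varepsilon V]\to0.
$$
Therefore
$$
\zeta(q)=o(q^a). \tag{16}
$$

Fix $R\ge1$ and set $U=Rq^{-1/(1-2\kappa)}$. Let $\bar\chi_w$ be the supremum of $\chi$ over $[0,q]\times\mathbb R$. By Lemma 2(a), it is attained at $x=0$. For $w\le U$, take $t=2(R/w)^{1-2\kappa}\ge2q$ in (8). Provided $t\le1/2$, (16) gives $\bar\chi_w\le C_Rw^{-\kappa}$. The remaining weights are bounded in terms of $R$, and for them the choice $t=1/2$ gives $w\bar\chi_w\le C_R$. Hence
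$$
\mathbb E[W^3\bar\chi_W^3;\,W\le U]\le C_RU^{1-2\kappa}\le C_R'/q. \tag{17}
$$

Now consider the second difference
$$
\Delta_w=M_w(q)-2M_w(q/2)=\int_0^q\min\{t,q-t\}\,M_w''(t)\,dt.
$$
We have $\mathbb E[W\Delta_W]=0$ by (15). Also $\Delta_w\ge-1$, because $M_w$ is nondecreasing with values in $[0,1]$. Use this bound for $w>U$, and use (4) for $w\le U$. This gives
$$
\begin{aligned}
\int_0^q\min\{t,q-t\}\,\mathbb E[W^3\psi(t,X_t)^2;\,W\le U]\,dt
&\le\tfrac12q^2\zeta(q)\,\mathbb E[W^3\bar\chi_W^3;\,W\le U]+\mathbb E[W;\,W>U]\\
&\le o(q^{1+a})+CR^{\kappa-1}q^{1+a},
\end{aligned}
$$
where the last line uses (16) and (17), and $C$ does not depend on $R$.

For each fixed $w$, as $t\to0$,
$$
t^{-1}\,\mathbb E\psi(t,X_t)^2\to w\,\psi_x(0,0)^2\ge w\chi_w^6
$$
by Lemma 2(a). Divide the preceding inequality by $q^3$ and apply Fatou's lemma. Since $a\ge2$,
$$
0<\tfrac18\,\mathbb E[W^4\chi_W^6]\le CR^{\kappa-1}.
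$$
This is false for large $R$. Hence $S=\infty$ and $\lambda_c=0$. ∎

***Lighter tails keep the threshold.*** We prove part (ii). Since $M_w'(0)=r_w$, Fatou's lemma and (15) give the stability condition $\mathbb E[Wr_W]\le1$. By itself this yields only $S\le(\mathbb EW^2)^{1/2}$, which says nothing for $\tau\le3$. We improve it to a bound on a higher moment of $r_W$.

Let
$$
f(t)=1-t-\sqrt{(1-2t)_+}.
$$
This function is positive on $(0,1)$ and negative on $(1,\infty)$. It satisfies $|f(t)|\le t$ and is $O(t^2)$ at zero. Lemma 2(b), equation (15) and the stability condition give
$$
\mathbb E[Wf(r_Wq)]\ge0\quad(q<1),\qquad \mathbb E[Wf(r_Wq)]\ge-q\quad(q\ge1). \tag{18}
$$
Integration by parts shows that
$$
\int_0^\infty\frac{f(t)}{t^{5/2}}\,dt=\frac23\lim_{\delta\to0}\Big[\int_\delta^{1/2}\frac{dt}{t^{3/2}\sqrt{1-2t}}-\frac2{\sqrt\delta}\Big]=\frac43\lim_{\delta\to0}\frac{\sqrt{1-2\delta}-1}{\sqrt\delta}=0.
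$$
Fix $0<b<1/2$. The factor $t^{1/2-b}$ is below one where $f>0$ and above one where $f<0$. Therefore
$$
I_b=-\int_0^\infty f(t)\,t^{-2-b}\,dt>0.
$$

For $0<\delta<1$, the integral $\int_\delta^\infty f(rq)\,q^{-2-b}dq$ is at most $-I_br^{1+b}$ when $r\delta\le1$, and it is negative otherwise. Integrate (18) against $q^{-2-b}$ over $(\delta,\infty)$; Fubini's theorem applies because $|f(t)|\le t$. Letting $\delta\to0$ gives
$$
\mathbb E[Wr_W^{1+b}]\le\frac1{bI_b}. \tag{19}
$$
This bound holds for every law of $W$.

Finally, put $p=1+\frac{1+b}{1+2b}$. Hölder's inequality for the size-biased law of $W$ gives
$$
S=\mathbb E\big[W\sqrt{Wr_W}\big]\le\big(\mathbb E[Wr_W^{1+b}]\big)^{\frac1{2+2b}}\,\big(\mathbb EW^p\big)^{\frac1{2p-2}}.
$$
As $b$ ranges over $(0,1/2)$, the exponent $p$ ranges over $(7/4,2)$. Together with (19) and Lemma 3, this proves (ii). ∎

***Discussion.*** Linearizing the cavity equations of [1, 2] for the model (1) at large $d$ gives
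$$
\lambda_{\rm cav}=\frac{\sqrt{\pi/2}}{\mathbb EW^{3/2}}.
$$
This is the formula of Lemma 3 evaluated at $\zeta=0$. By (6), it is always an upper bound on $\lambda_c$. For $5/2<\tau\le13/5$ it is positive while $\lambda_c=0$, so no constant factor can correct it. Inequality (7) shows the reason: replica symmetry breaking allows a hub to be much more susceptible than $w^{-1/2}$.

On the other side, for bounded weights a spectral method detects the communities whenever $\lambda^2\mathbb EW^2>1$ [4]. If $\tau\le3$, an observer who knows the weights can apply it to the nodes whose weights lie in a large compact interval, and so detect the communities for every $\lambda>0$. For $11/4<\tau\le3$ and $\lambda<\lambda_c$, the information is thus available, but the magnetization of the exact minimum bisection tends to zero as $d$ grows.

***In conclusion,*** at large mean degree the tail of the degree distribution decides whether the balanced ground state has a detection threshold. There is none for $2<\tau\le13/5$, and there is one for $\tau>11/4$. We have not settled the range $13/5<\tau\le11/4$, nor shown that a single critical exponent separates the two behaviours. It also remains open whether the same boundaries hold at fixed mean degree, and what happens when only the number of nodes is balanced.

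---

[1] J. Reichardt and M. Leone, Phys. Rev. Lett. **101**, 078701 (2008).

[2] A. E. Allahverdyan, G. Ver Steeg and A. Galstyan, *Community detection with and without prior information*, arXiv:0907.4803.

[3] H. Zhou and R. Lipowsky, PNAS **102**, 10052 (2005).

[4] L. Gulikers, M. Lelarge and L. Massoulié, *Non-backtracking spectrum of degree-corrected stochastic block models*, ITCS (2017); *An impossibility result for reconstruction in the degree-corrected stochastic block model*, Ann. Appl. Probab. **28**, 3002 (2018).

[5] A. Dembo, A. Montanari and S. Sen, Ann. Probab. **45**, 1190 (2017); S. Sen, Random Struct. Algorithms **53**, 504 (2018).

[6] D. Panchenko, *The free energy in a multi-species Sherrington–Kirkpatrick model*, Ann. Probab. **43**, 3494 (2015).

[7] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756; *Parisi measure of the Sherrington–Kirkpatrick model with external field*, arXiv:2610.00127.

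[8] H.-B. Chen, *FRSB in the SK spin glass: convergence to full-interval support at zero temperature*, arXiv:2607.18032.

[9] OpenAI, *Full support of the zero-temperature Sherrington–Kirkpatrick order parameter*, preprint (2026), github.com/openai/math.

[10] A. Auffinger and W.-K. Chen, Ann. Probab. **45**, 4617 (2017); W.-K. Chen, M. Handschy and G. Lerman, Probab. Theory Relat. Fields **171**, 53 (2018).

[11] G. Toulouse, J. Physique Lett. **41**, 447 (1980); W.-K. Chen, Ann. Inst. H. Poincaré Probab. Stat. **50**, 63 (2014).
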